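# Network flow algorithms for generic finite-valued constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Thapper and Živný proved that every finite-valued constraint satisfaction problem is NP-hard or is solved by its basic linear programming relaxation. We show that, on every finite domain, linear programming can generically be replaced by network flows. Fix the domain and the arities of the cost functions, not all unary. Every rational language outside an algebraic hypersurface is then trivial, NP-hard, or lies between minimum cut and minimum-cost flow. In the last case an instance with $m$ terms and total integer weight $W$ is solved exactly by $\mathrm O(\log m\log W)$ minimum-cost flow computations on $\mathrm O(m)$ arcs. For polynomially bounded weights this gives deterministic time $m^{1+o(1)}$ and an RNC algorithm. The main tool is an algorithm for sums of bounded-arity terms that satisfy a submodular-type inequality strictly on nonadjacent labels. It applies to such strict sums of skew-bisubmodular functions, $k$-submodular functions, and submodular functions on any finite lattice.

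**Keywords** Valued constraint satisfaction · Submodular functions · Discrete convexity · Minimum-cost flow · Almost-linear time

**Mathematics Subject Classification** 90C27 · 68Q25 · 68W40

## 1 Introduction

A *language* $\Gamma$ is a finite list of rational-valued functions of several variables over a finite domain $D$. The valued constraint satisfaction problem $\mathrm{VCSP}(\Gamma)$ asks for a minimizer of a weighted sum of functions from $\Gamma$, each applied to a tuple of variables. Huber et al. [8] showed that skew bisubmodularity is needed to describe the tractable languages on three labels. Thapper and Živný [15] classified all finite domains: either the basic linear programming relaxation is exact, or the problem is NP-hard.

This classification leaves open whether the tractable problems need a general linear programming solver. For an instance with $m$ terms the relaxation has size $\mathrm O(m)$, and the bounds for general solvers such as [4] are at least quadratic in $m$. Other methods have been found one class at a time. Fujishige and Tanigawa [6] gave combinatorial algorithms for skew-bisubmodular functions, with a view to submodular functions on more general structures. Iwata et al. [9] reduced sums of basic binary $k$-submodular functions to maximum flow. Axiotis et al. [1] minimized sums of submodular set functions of bounded arity and polynomially bounded values in maximum-flow time, up to logarithmic factors.

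We give one flow algorithm that covers almost every language not shown NP-hard in [15], on every finite domain. Regard a language with prescribed arities, not all one, as the vector of its table entries. Outside an algebraic hypersurface, one of three things happens (Theorem 4):

- a constant labeling is always optimal;
- the problem contains minimum cut and reduces to $\mathrm O(\log m\log W)$ minimum-cost flow problems of linear size, where $W$ is the total weight; or
- the problem is NP-hard.

For polynomially bounded weights, the flow algorithm of [2] then solves the middle case exactly in time $m^{1+o(1)}$.

The algorithm rests on an explicit condition. After redundant labels are removed, each language on the tractable side of [15] satisfies a submodular-type inequality, and this inequality defines an adjacency relation on the labels. We require the inequality to hold with relative slack $\delta$ on nonadjacent labels. We then need $\mathrm O(\delta^{-2}\log m\log(W/\delta))$ flow computations (Theorem 3). No slack is required on adjacent labels, so the condition is vacuous for minimum cut.

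The closest earlier work is [1], from which we take the idea of repeatedly approximating residual terms by cut functions. Two difficulties arise on general domains.

1. Pushing flow subtracts unary functions from the terms. This preserves ordinary submodularity, but not its generalizations. For $k\ge3$, for instance, a unary function and its negative are both $k$-submodular only if it is constant. The residual terms thus leave the class, and the relaxation for arbitrary terms is as hard as general linear programming [13]. We show that strictness yields an optimal dual solution with a *margin*. The margin confines all nearly tight tuples to a product of chains, on which every residual term is submodular.
2. Augmentations erode the margin, and the margin inequalities are not flow constraints. However, they need only hold approximately. We maintain them with an exponential potential, in the manner of [12], whose gradient supplies the arc costs. The optimality gap still decreases geometrically.

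We do not obtain an almost-linear bound for all tractable languages. The exceptional hypersurface contains natural examples, including the minimum 0-extension problems of [7]. Their terms are covered by Theorem 3 when other terms provide the strictness.

Section 2 contains definitions and the known results that we use. Section 3 presents the algorithm for strict sums, and Sect. 4 classifies generic languages.

## 2 Definitions and preliminaries

Throughout, the domain $D$ and an upper bound $r$ on the arities are fixed. We write $[\,\cdot\,]$ for the indicator of a statement and $\operatorname{osc}f=\max f-\min f$.

Let $\omega$ be a probability distribution on the commutative idempotent binary operations $\circ$ on $D$. Operations act on tuples coordinatewise. For $f\colon D^S\to\mathbb R$ and $s,t\in D^S$ put

$$\nabla f(s,t)=\tfrac12\bigl(f(s)+f(t)\bigr)-\mathbb E_{\circ\sim\omega}\,f(s\circ t).$$

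We call $f$ *$\omega$-convex* if $\nabla f\ge0$. In the terminology of [15], $\omega$ is a binary symmetric idempotent fractional polymorphism of $f$. By idempotence, fixing variables preserves $\omega$-convexity.

Labels $a,b$ are *adjacent*, written $a\sim b$, if $a\circ b$ is uniformly distributed on $\{a,b\}$. In particular $a\sim a$. A *clique* is a nonempty set of pairwise adjacent labels. The standard examples are as follows.

- For submodular functions on a lattice, $\omega$ is uniform on the meet and the join. Two labels are adjacent exactly when they are comparable.
- For $k$-submodular functions, $D=\{0,1,\dots,k\}$. The nonadjacent pairs are the pairs of distinct nonzero labels.
- For skew-bisubmodular functions, $D=\{0,+,-\}$. The only nonadjacent pair is $\{+,-\}$.

We minimize

$$F(x)=\sum_{c=1}^m f_c(x|_{S_c})\qquad(x\in D^V),$$

where $m\ge2$, $1\le|S_c|\le r$, and each $f_c\colon D^{S_c}\to\mathbb Z$ is given by its table. Every variable occurs in some term. Let $w_c\ge\max\{1,\operatorname{osc}f_c\}$ be given integers, and put

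$$W=\sum_c w_c,\qquad d_v=\sum_{c:\,v\in S_c}w_c,\qquad F^*=\min F.$$

**Definition 1** Let $0<\delta\le1$. The sum $F$ is *$\delta$-strict* if there are numbers $\kappa_{cv}\ge0$ such that

$$\nabla f_c(s,t)\ge\sum_{v\in S_c}\kappa_{cv}[s_v\not\sim t_v]\quad(\forall c,s,t),\qquad \sum_{c:\,v\in S_c}\kappa_{cv}\ge\delta d_v\quad(\forall v).$$

A language is *strict* if, for some $\omega$, each of its functions $f$ is $\omega$-convex and has $\nabla f(s,t)>0$ whenever $s_i\not\sim t_i$ for some $i$.

All instances of a fixed strict language are $\delta$-strict for one constant $\delta>0$. To see this, scale the tables to be integral, and take $w_c$ and $\kappa_{cv}$ proportional to the weight of the term.

Strictness can also come from unary terms alone. Suppose that all terms are $\omega$-convex and that a fixed unary function $u$ has $\nabla u>0$ on nonadjacent pairs. It then suffices that each variable $v$ carries $u$ with weight at least a constant times $d_v$. In the first example above one can take $u(a)=-3^{\mathrm{ht}(a)}$, where $\mathrm{ht}$ is the height in the lattice. In the other two one can take $u(a)=[a\ne0]$.

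The *basic relaxation* minimizes $F(\lambda)=\sum_c\langle f_c,\lambda_c\rangle$ over probability distributions $\lambda_c$ on $D^{S_c}$ and $\mu_v$ on $D$, subject to the marginal of $\lambda_c$ at each $v\in S_c$ being $\mu_v$.

**Theorem 1** (Kolmogorov et al. [10]) *If all terms are $\omega$-convex, the basic relaxation has optimal value $F^*$.*

A language on a domain $K$ is a *core* if the following holds. Whenever a random map $\sigma\colon K\to K$ satisfies $\mathbb E f(\sigma(t))\le f(t)$ for all functions $f$ of the language and all $t$, it is a permutation with probability one.

**Theorem 2** (Thapper and Živný [15]) *For every language $\Gamma$ on $D$ there are $K\subseteq D$ and a map $D\to K$ such that the restriction $\Gamma|_K$ is a core and the map sends minimizers of every instance to minimizers. Either $\mathrm{VCSP}(\Gamma)$ is NP-hard, or all functions of $\Gamma|_K$ are $\omega$-convex for some $\omega$ on $K$.*

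The next lemma adapts the known passage from tournament pairs to submodularity on chains; see [3] and [10, Appendix A].

**Lemma 1** *Each clique can be linearly ordered so that every $\omega$-convex function is submodular on every product of cliques.*

*Proof* Fix an operation $\circ_0$ of positive probability. For distinct adjacent labels, draw an arc $a\to b$ if $a\circ_0b=b$. Let $f$ be a binary $\omega$-convex function, and put

$$Q(a,b;a',b')=f(a,b')+f(b,a')-f(a,a')-f(b,b').$$

Suppose that $a\to b$ and $a'\to b'$. The pair $(a\circ b,a'\circ b')$ equals $(b,b')$ with some probability $p>0$. Its marginals are uniform, so it equals $(a,a')$ with probability $p$ and each mixed pair with probability $\frac12-p$. Hence

$$0\le\nabla f\bigl((a,b'),(b,a')\bigr)=p\,Q(a,b;a',b').$$

The values of $Q$ sum to zero when either arc runs around a directed cycle and the other stays fixed. Thus $Q=0$ whenever one of the two arcs lies on a directed cycle.

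Order each clique according to a topological order of the strong components of its tournament, and arbitrarily within components. If $a<b$, then either $a\to b$, or the arc $b\to a$ lies on a directed cycle. Therefore $Q\ge0$ whenever $a<b$ and $a'<b'$. This applies to any two coordinates of an $\omega$-convex function, with the other coordinates fixed. On a product of chains these inequalities are equivalent to submodularity [16]. □

## 3 Algorithm for strict sums

In this section $F$ is $\delta$-strict. Decreasing $\delta$ by a factor of at most two, we assume that $1/\delta$ is an integer. The algorithm is given $\delta$ and the ordered cliques, and uses nothing else about $\omega$.

### 3.1 Algorithm description

A *residual family* is a family $g=(g_c)$ of functions $g_c\colon D^{S_c}\to\mathbb R$ such that each $f_c-g_c$ is a sum of unary functions and

$$F(x)=z(g)+\sum_c g_c(x|_{S_c})\qquad(\forall x\in D^V)$$

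for a constant $z(g)$. If $g\ge0$, then $z(g)\le F^*$. By Lemma 1, each $g_c$ is submodular on every product of cliques.

Let $H\subseteq\mathbb R^D$ be the convex hull of the vectors $\delta\mathbf 1_{D\setminus A}$, where $A$ ranges over the cliques. Every $h\in H$ satisfies

$$0\le h\le\delta,\qquad h(a)+h(b)\ge\delta\quad\text{whenever }a\not\sim b.\tag{1}$$

The following key lemma provides the margin. It is proved in Sect. 3.3.

**Lemma 2** *There are a residual family $g^*$ with $z(g^*)=F^*$ and vectors $h^*_v\in H$ such that*

$$w_c\,h^*_v(t_v)\le g^*_c(t)\le(4r+1)w_c\qquad(\forall c,\ t\in D^{S_c},\ v\in S_c).$$

The algorithm keeps a pair $(g,h)$ that approximately satisfies inequalities of this form. Define the constants

$$q=r|D|+2,\qquad B=4r+2,\qquad L=2q(B+1),\qquad\rho=2q^2L.$$

Let $\ell_e(g,h)$ $(e\in I)$ be the list of all affine functions

$$h_v(t_v)-\frac{g_c(t)}{w_c}\quad(v\in S_c)\qquad\text{and}\qquad\frac{g_c(t)}{w_c}-B,$$

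where $c$ is a term and $t\in D^{S_c}$. Thus $|I|=\mathrm O(m)$. Put

$$\Lambda=\lceil\ln|I|\rceil,\quad\tau=\frac{16\Lambda}{\delta},\quad\eta=\frac{\delta^2}{256\Lambda\rho^2},\quad\varepsilon=\frac\eta4,\quad\theta=\frac{\varepsilon}{mq^2}.$$

Both $1/\eta$ and $1/\theta$ are integers. The potential is

$$\Psi(g,h)=\frac1\tau\ln\sum_{e\in I}\exp\bigl(\tau\ell_e(g,h)\bigr).$$

We call $(g,h)$ *good* if

- (G1) $g$ is a nonnegative residual family,
- (G2) every $h_v$ satisfies (1), and
- (G3) $\Psi(g,h)\le\delta/4$.

For a good pair let $A_v=\{a\mid h_v(a)<\delta/2\}$. If this set is empty, let $A_v$ be any singleton instead. By (G2), $A_v$ is a clique. Write $A_c=\prod_{v\in S_c}A_v$. Since $\ell_e\le\Psi$ for every $e$, we have

$$g_c(t)\le(B+1)w_c\quad(\forall t),\qquad g_c(t)\ge\delta w_c/4\quad(\forall t\notin A_c).\tag{2}$$

We next construct the *auxiliary network* $\mathcal N(g,h)$. If $A_v=\{a_0<\dots<a_k\}$, the variable $v$ has a node $(v,U)$ for each of the sets

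$$U=\{a_j,\dots,a_k\}\quad(1\le j\le k),\qquad U=\{a\}\quad(a\notin A_v).$$

With a node $i=(v,U)$ we associate the function $\chi_i(x)=[x_v\in U]$. There are also a source $\top$ with $\chi_\top=1$ and a sink $\bot$ with $\chi_\bot=0$. The functions $\chi_i$ with $i\ne\bot$ form a basis of the space of sums of unary functions. In particular, the values $\chi_i(x)$ at the nodes of $v$ determine $x_v$.

Let $N_c$ consist of $\top$, $\bot$ and the nodes of the variables in $S_c$, so that $|N_c|\le q$. For $t\in D^{S_c}$ put $X_c(t)=\{i\in N_c\mid\chi_i(t)=1\}$. For each ordered pair of distinct $i,j\in N_c$, the term $c$ contributes its own arc from $i$ to $j$. The capacity of this arc is

$$\min\Bigl(\{Lw_c\}\cup\{g_c(t)\mid t\in A_c,\ i\in X_c(t),\ j\notin X_c(t)\}\Bigr),\tag{3}$$

rounded down to a multiple of $\theta$.

A *flow* $\varphi$ is nonnegative, respects the capacities, and is conserved at all nodes other than $\top$ and $\bot$. Its value $\operatorname{val}\varphi$ is the net outflow at $\top$, which may be negative. Write $\varphi_c(i,j)$ for the flow on an arc of $c$, and define

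$$\partial\varphi_c(t)=\sum_{i,j\in N_c}\varphi_c(i,j)\bigl(\chi_i(t)-\chi_j(t)\bigr).$$

Conservation gives

$$\sum_c\partial\varphi_c(x|_{S_c})=\operatorname{val}\varphi\qquad(\forall x).\tag{4}$$

The costs come from the probability vector $p$ on $I$ with $p_e$ proportional to $\exp(\tau\ell_e(g,h))$. Put $\zeta=\delta/(32\rho|I|W)$. For an index $e$ belonging to the term $c$, let $\pi_e$ be a nonnegative integer multiple of $w_c\zeta$ with $|\pi_e-p_e|\le2w_c\zeta$. Then

$$\|\pi-p\|_1\le\frac{\delta}{16\rho}.\tag{5}$$

---

**Algorithm 1** Minimize$(F,\delta)$

1. Put $g_c:=f_c-\min f_c+w_c$ for all $c$, and $h_v(a):=\delta$ for all $v,a$.
2. Let $\Delta$ be the least number of the form $2^j\varepsilon$ with $j\in\mathbb Z$ and $\Delta\ge2W$.
3. **While** $\Delta>\varepsilon$ **do**:
   - (a) Construct $\mathcal N(g,h)$ and $\pi$.
   - (b) Minimize $\sum_e\pi_e\ell_e(g-\partial\varphi,\hat h)$ over flows $\varphi$ with $\operatorname{val}\varphi\ge\Delta/2$ and over $\hat h\in H^V$.
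   - (c) If there is no such flow, or the minimum is positive, put $\Delta:=\Delta/2$.
   - (d) Otherwise put $g:=g-\eta\,\partial\varphi$ and $h:=(1-\eta)h+\eta\hat h$, and round each entry of $h$ up to a multiple of $\eta\delta/16$.
4. Find the source side $X$ of a minimum cut in $\mathcal N(g,h)$.
5. **Return** the labeling $x$ with $\{i\mid\chi_i(x)=1\}=X$.

---

The problem in Step 3(b) separates. Each $\hat h_v$ is found by examining the cliques. The flow is found by one minimum-cost circulation computation, using a return arc from $\bot$ to $\top$ with lower bound $\Delta/2$.

### 3.2 Analysis

The first lemma is the cut approximation of Devanur et al. [5], also used in [1], applied to the lattice $A_c$. For $X\subseteq N_c$ let $\operatorname{cap}_c(X)$ be the total capacity of the arcs of $c$ leaving $X$.

**Lemma 3** *Let $(g,h)$ be good and $\emptyset\ne X\subsetneq N_c$. Either an arc of $c$ leaving $X$ has capacity $Lw_c$, or $X=X_c(t)$ for some $t\in A_c$ with*

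$$g_c(t)\le\operatorname{cap}_c(X)+q^2\theta.$$

*Proof* Suppose that the first alternative fails. For each $i\in X$ and $j\in N_c\setminus X$, the minimum in (3) is then attained by a tuple $t^{ij}\in A_c$. Put $t=\bigvee_i\bigwedge_jt^{ij}$.

On $A_c$ the map $X_c$ takes meets to intersections and joins to unions. The set $\bigcap_jX_c(t^{ij})$ contains $i$ and is contained in $X$. Hence $X_c(t)=X$.

Since $g_c$ is nonnegative and submodular on $A_c$, its value at the meet or join of two tuples is at most the sum of its values at the two tuples. Thus $g_c(t)\le\sum_{i,j}g_c(t^{ij})$. Rounding lost less than $\theta$ on each of at most $q^2$ arcs. □

**Lemma 4** *Let $(g,h)$ be good.*

(i) *For every flow $\varphi$ we have $|\partial\varphi_c|\le q^2Lw_c$. Moreover, $g-\eta\,\partial\varphi$ is a nonnegative residual family, and $z(g-\eta\,\partial\varphi)=z(g)+\eta\operatorname{val}\varphi$.*

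(ii) *There is a flow $\varphi^*$ of value $F^*-\varepsilon-z(g)$ such that $\ell_e(g-\partial\varphi^*,h^*)\le0$ for all $e\in I$.*

*Proof* (i) The first bound follows from (3). By (4), only nonnegativity remains to be checked. If $t\in A_c$, each arc of $c$ leaving $X_c(t)$ has capacity at most $g_c(t)$, so

$$\eta\,\partial\varphi_c(t)\le\eta q^2g_c(t)\le g_c(t).$$

If $t\notin A_c$, then (2) gives

$$\eta\,\partial\varphi_c(t)\le\eta q^2Lw_c\le\delta w_c/4\le g_c(t).$$

(ii) Put $g^\circ_c=g^*_c+q^2\theta$. By Lemma 2 we have $z(g^\circ)=F^*-\varepsilon$ and $q^2\theta\le g^\circ_c\le Bw_c$, and $\ell_e(g^\circ,h^*)\le0$ for all $e$. It suffices to find a flow with $\partial\varphi^*=g-g^\circ$.

The function $g_c-g^\circ_c$ is a sum of unary functions, and its absolute value is at most $(B+1)w_c$. Expand it as

$$g_c-g^\circ_c=\sum_{i\in N_c\setminus\{\bot\}}b_c(i)\chi_i.$$

Each coefficient is a value of this function or a difference of two values, so $|b_c(i)|\le2(B+1)w_c$. Define $b_c(\bot)$ by $b_c(N_c)=0$. Then $b_c(X)\le Lw_c$ for every $X\subseteq N_c$; when $\bot\in X$, this follows by passing to the complement.

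We claim that $b_c(X)\le\operatorname{cap}_c(X)$ for all $X\subseteq N_c$. This is clear for $X=\emptyset$, for $X=N_c$, and in the first case of Lemma 3. In the second case,

$$b_c(X)=g_c(t)-g^\circ_c(t)\le g_c(t)-q^2\theta\le\operatorname{cap}_c(X).$$

By Gale's feasibility theorem (see [14]), the arcs of $c$ can therefore be assigned values $\varphi^*_c$ within their capacities so that the net outflow at each $i\in N_c$ is $b_c(i)$. This gives $\partial\varphi^*_c=g_c-g^\circ_c$.

Finally, $\sum_c(g_c-g^\circ_c)$ is the constant $z(g^\circ)-z(g)$. By linear independence, the total net outflow is zero at each node other than $\top$ and $\bot$, and it equals this constant at $\top$. Hence $\varphi^*$ is a flow of the stated value. □

**Lemma 5** *The pair $(g,h)$ is good throughout the algorithm.*

*Proof* Initially $w_c\le g_c\le2w_c$, so all $\ell_e$ are nonpositive and $\Psi\le\Lambda/\tau=\delta/16$. Conditions (G1) and (G2) also hold at the start.

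Consider Step 3(d). Condition (G1) is preserved by Lemma 4(i). Condition (G2) is preserved by convex combinations. It is also preserved by the rounding, because $\delta$ is a multiple of the rounding unit.

For (G3), write $\ell=\ell(g,h)$, $\Psi=\Psi(g,h)$ and $\hat\ell=\ell(g-\partial\varphi,\hat h)$. By (2) and Lemma 4(i), we have $|\ell_e|\le B+1$ and $|\hat\ell_e-\ell_e|\le q^2L+1$. Thus both $|\hat\ell_e-\ell_e|$ and $|\hat\ell_e|$ are at most $\rho$.

Since $\langle\pi,\hat\ell\rangle\le0$, inequality (5) gives $\langle p,\hat\ell\rangle\le\delta/16$. The difference $\Psi-\langle p,\ell\rangle$ is the entropy of $p$ divided by $\tau$, so $\langle p,\ell\rangle\ge\Psi-\delta/16$.

We have $\tau\eta\rho\le1$, and $\exp(y)\le1+y+y^2$ for $|y|\le1$. Hence the new potential before rounding is

$$\begin{aligned}
\Psi+\frac1\tau\ln\sum_ep_e\exp\bigl(\tau\eta(\hat\ell_e-\ell_e)\bigr)
&\le\Psi+\eta\langle p,\hat\ell-\ell\rangle+\tau\eta^2\rho^2\\
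&\le(1-\eta)\Psi+\frac{3\eta\delta}{16},
\end{aligned}$$

where we used $\tau\eta\rho^2=\delta/16$. Rounding adds at most $\eta\delta/16$. The result is at most $(1-\eta)\Psi+\eta\delta/4\le\delta/4$. □

**Theorem 3** *Let $F$ be a $\delta$-strict sum of $m$ integer-valued terms of arity at most $r$. Algorithm 1 returns a minimizer of $F$ after*

$$\mathrm O\bigl(\delta^{-2}\log m\,\log(W/\delta)\bigr)$$

*minimum-cost flow computations. Each network has $\mathrm O(m)$ arcs and integer data bounded by $(W/\delta)^{\mathrm O(1)}$. The additional time per computation is $m\log^{\mathrm O(1)}(W/\delta)$. The implied constants depend only on $|D|$ and $r$.*

*Proof* We first show that the algorithm maintains

$$F^*-z(g)\le\Delta+\varepsilon.\tag{6}$$

Initially the left side is at most $2W$. Step 3(d) increases $z(g)$. If $F^*-\varepsilon-z(g)\ge\Delta/2$, then the pair $(\varphi^*,h^*)$ of Lemma 4(ii) is feasible in Step 3(b) and has nonpositive objective value. Thus $\Delta$ is halved only when (6) remains true afterwards.

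Each execution of Step 3(d) increases $z(g)$ by at least $\eta\Delta/2$, and $z(g)\le F^*$ always holds. By (6) and $\Delta>\varepsilon$, there are at most $4/\eta$ such executions for each value of $\Delta$. There are $\mathrm O(\log(W/\delta))$ values of $\Delta$, which gives the stated count.

At Step 4 we have $F^*-z(g)\le2\varepsilon$. By Lemma 4(i), every flow has value at most $2\varepsilon/\eta=1/2$. So the cut $X$ has capacity at most $1/2$, and no arc leaving it has capacity $Lw_c$. Lemma 3 yields tuples $t^c$ with $X\cap N_c=X_c(t^c)$. These tuples agree on common variables, since the nodes of $v$ in $X$ determine the label of $v$. Hence the labeling $x$ in Step 5 exists, and

$$F(x)-F^*\le F(x)-z(g)=\sum_cg_c(t^c)\le\tfrac12+mq^2\theta<1.$$

As $F$ is integer-valued, $x$ is a minimizer.

It remains to bound the numbers. The capacities and $\Delta/2$ are multiples of $\theta$, so the optimal flow can be chosen with the same property. The entries of $g$ then remain multiples of $\eta\theta$. The cost of an arc of $c$ is a signed sum of $\mathrm O(1)$ numbers $\pi_e/w_c$, each a multiple of $\zeta$. Since $m\le W$, scaling gives integer data of the stated size. The remaining work consists of $\mathrm O(m)$ arithmetic operations and evaluations of the exponential function, to $\mathrm O(\log(W/\delta))$ bits. □

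**Corollary 1** *For fixed $\delta>0$ and $W\le m^{\mathrm O(1)}$, a $\delta$-strict sum can be minimized deterministically in time $m^{1+o(1)}$, and also in RNC.*

*Proof* Minimum-cost flow with $\mathrm O(m)$ arcs and polynomially bounded integer data takes deterministic time $m^{1+o(1)}$ [2]. It is also in RNC, by the standard reduction to minimum-weight bipartite perfect matching and [11]. There are $\mathrm O(\log^2m)$ iterations, and the other work in an iteration can be done in NC. □

With the randomized flow algorithm announced in [17], the sequential bound becomes expected time $m\log^{\mathrm O(1)}m$.

### 3.3 Proof of Lemma 2

We first show that a fractional solution pays linearly for its distance from the cliques.

**Lemma 6** *For every feasible solution $(\lambda,\mu)$ of the basic relaxation there are cliques $C_v$ such that*

$$F(\lambda)-F^*\ge\delta\sum_vd_v\,\mu_v(D\setminus C_v).$$

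*Proof* Start from $(\lambda^0,\mu^0)=(\lambda,\mu)$. Let $\lambda^{n+1}_c$ be the distribution of $s\circ t$, where $s$ and $t$ are drawn from $\lambda^n_c$ and $\circ$ is drawn from $\omega$, all independently. Define $\mu^{n+1}_v$ from $\mu^n_v$ in the same way. All these solutions are feasible. Put

$$\xi^n_v=\sum_{(a,b):\,a\not\sim b}\mu^n_v(a)\mu^n_v(b).$$

Definition 1 gives

$$F(\lambda^n)-F(\lambda^{n+1})=\sum_c\mathbb E\,\nabla f_c(s,t)\ge\delta\sum_vd_v\xi^n_v.$$

By Theorem 1 we have $F(\lambda^n)\ge F^*$ for every $n$. Therefore

$$F(\lambda)-F^*\ge\delta\sum_vd_v\sum_{n\ge0}\xi^n_v.\tag{7}$$

For $U\subseteq D$,

$$\mu^{n+1}_v(U)-\mu^n_v(U)=\sum_{a,b}\mu^n_v(a)\mu^n_v(b)\left(\Pr(a\circ b\in U)-\frac{[a\in U]+[b\in U]}2\right).$$

Adjacent pairs contribute zero, so this difference has absolute value at most $\xi^n_v$. By (7), the sequence $\mu^n_v$ converges and $\xi^n_v\to0$. Hence the support $C_v$ of the limit is a clique. Taking $U=D\setminus C_v$ and summing over $n$ gives $\mu_v(D\setminus C_v)\le\sum_n\xi^n_v$. Now apply (7). □

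*Proof of Lemma 2* Lemma 6 implies

$$\min_{(\lambda,\mu)}\ \max_{h\in H^V}\Bigl(F(\lambda)-\sum_vd_v\langle h_v,\mu_v\rangle\Bigr)\ge F^*.$$

By the minimax theorem, a single $h^*\in H^V$ achieves this bound for all $(\lambda,\mu)$. In other words, the basic relaxation with the terms

$$f'_c(t)=f_c(t)-w_c\sum_{v\in S_c}h^*_v(t_v)$$

has value at least $F^*$. Linear programming duality gives unary functions $y_{cv}$ such that

$$\sum_{v\in S_c}y_{cv}(t_v)\le f'_c(t)\quad(\forall c,t),\qquad\sum_v\min Y_v\ge F^*,\quad\text{where }Y_v=\sum_{c:\,v\in S_c}y_{cv}.\tag{8}$$

Go once through the pairs $(c,v)$, and replace $y_{cv}(a)$ by

$$\min_{t:\,t_v=a}\Bigl(f'_c(t)-\sum_{u\in S_c\setminus\{v\}}y_{cu}(t_u)\Bigr).$$

This does not decrease $y_{cv}$, and it preserves (8). Changing one coordinate changes $f'_c$ by at most $2w_c$. So afterwards $\operatorname{osc}y_{cv}\le2w_c$ and $\operatorname{osc}Y_v\le2d_v$.

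Now define

$$y^*_{cv}=y_{cv}-\frac{w_c}{d_v}\bigl(Y_v-\min Y_v\bigr),\qquad g^*_c(t)=f_c(t)-\sum_{v\in S_c}y^*_{cv}(t_v).$$

For each $v$ the functions $y^*_{cv}$ sum to the constant $\min Y_v$. Thus $g^*$ is a residual family with $z(g^*)\ge F^*$. Since $y^*_{cv}\le y_{cv}$, inequality (8) gives

$$g^*_c(t)\ge w_c\sum_{v\in S_c}h^*_v(t_v)\ge0.$$

It follows that $z(g^*)=F^*$, and that every $g^*_c$ vanishes at a minimizer of $F$. Finally, $\operatorname{osc}y^*_{cv}\le4w_c$, so $\max g^*_c=\operatorname{osc}g^*_c\le(4r+1)w_c$. □

## 4 Generic languages

### 4.1 The classification

Fix arities $r_1,\dots,r_k$ with $r_1\ge2$. We identify a language $\Gamma=(f_1,\dots,f_k)$ of these arities with the vector of its table entries. Instances have $m\ge2$ terms with positive integer weights. In this section $W$ denotes the sum of these weights, which agrees with the earlier $W$ up to a factor depending on $\Gamma$.

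For nonempty $K\subseteq D$, let $T_K$ be the set of real-valued languages on $K$, of the given arities, whose functions are all $\omega$-convex for some common $\omega$. Define the matrix

$$M(a,b)=f_1(a,b,\dots,b).$$

We need two lemmas, whose proofs are in Sect. 4.2. The first says that convexity which survives small perturbations of the tables is strict, provided $M$ is nonsingular.

**Lemma 7** *If a language on $K$ is an interior point of $T_K$ and its matrix $M$ is nonsingular, then it is strict.*

**Lemma 8** *Let $\Gamma$ be a rational core on $K$ with $|K|\ge2$. Suppose that $M$ is nonsingular and that, for all distinct $a,b\in K$,*

$$M(a,a)\ne M(b,b),\qquad M(a,a)+M(b,b)\ne M(a,b)+M(b,a).\tag{9}$$

*Then $\mathrm{VCSP}(\Gamma)$ is NP-hard, or directed minimum cut reduces to it in linear time.*

**Theorem 4** *For every finite domain $D$ and all arities $r_1,\dots,r_k$ with $r_1\ge2$, there is a nonzero rational polynomial $P$ in the table entries with the following property. Every rational language $\Gamma$ with $P(\Gamma)\ne0$ satisfies one of these statements.*

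(i) *There is a label whose constant labeling minimizes every instance.*

(ii) *Every instance is solved exactly by $\mathrm O(\log m\log W)$ minimum-cost flow computations on $\mathrm O(m)$ arcs, with additional time $m\log^{\mathrm O(1)}W$. Conversely, directed minimum cut reduces to $\mathrm{VCSP}(\Gamma)$ in linear time.*

(iii) *$\mathrm{VCSP}(\Gamma)$ is NP-hard.*

*In case (ii), instances with polynomially bounded weights are solvable in deterministic time $m^{1+o(1)}$ and in RNC. The implied constants depend on $\Gamma$.*

*Proof* Membership in $T_K$ is an existential statement about the finitely many probabilities in $\omega$. By the Tarski–Seidenberg theorem, $T_K$ is defined by sign conditions on finitely many nonzero rational polynomials. Let $P_K$ be their product. Every point of $T_K$ at which $P_K\ne0$ is an interior point.

Let $P$ be the product of $P_K(\Gamma|_K)\det(M|_{K\times K})$ over all nonempty $K\subseteq D$, multiplied by the differences of the two sides of each condition in (9), over all distinct $a,b\in D$. The entries of $M$ are distinct coordinates, so $P$ is a nonzero polynomial.

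Suppose that $P(\Gamma)\ne0$ and that (iii) fails. Take $K$ from Theorem 2. Then $\Gamma|_K\in T_K$. Every minimizer over $K$ is a minimizer over $D$, and a minimizer over $D$ is converted into one over $K$ in linear time.

If $|K|=1$, then (i) holds. Otherwise Lemma 8 gives the reduction from minimum cut, and Lemma 7 shows that $\Gamma|_K$ is strict. Theorem 3 and Corollary 1 then apply with a constant $\delta$. □

*Remark* Case (ii) occurs on open sets of languages with arbitrarily large cores. Let $D$ be any finite lattice with $|D|\ge2$. The function $\psi(t)=-3^{\sum_i\mathrm{ht}(t_i)}$ satisfies the submodular inequality strictly for all incomparable tuples, and for comparable tuples the inequality is an identity. Take a binary such function. For each $a\in D$ add the submodular unary function $[x\not\ge a]+[x\not\le a]$ plus a small positive multiple of $\psi$, whose unique minimizer is $a$. All nearby languages are strict cores on $D$. By the proof of Lemma 8, in which the coefficient of the cut function is now positive, those that are rational with $P\ne0$ satisfy (ii).

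*Remark* A metric $f$ has $\nabla f((a,a),(b,b))=0$, so a language containing it is strict only if all labels are adjacent. Whether every tractable finite-valued language admits an almost-linear time algorithm is not decided here.

### 4.2 Proofs of Lemmas 7 and 8

*Proof of Lemma 7* For a language $\Gamma$ on $K$ put $u_\Gamma(a)=\sum_{b\in K}M(a,b)$. Let $\mathcal U\Gamma$ be the language whose $j$th function is $t\mapsto\sum_{i=1}^{r_j}u_\Gamma(t_i)$. The map $\mathcal U$ is linear.

Let $\Gamma$ be as in the statement. For small $\gamma>0$ the language $\Gamma'=(\mathrm{id}+\gamma\,\mathcal U)^{-1}\Gamma$ lies in $T_K$, and its matrix $M'$ is nonsingular. Choose $\omega$ for which the functions $f'_j$ of $\Gamma'$ are $\omega$-convex.

Each column $M'(\cdot,b)$ is $\omega$-convex, so $\nabla u_{\Gamma'}\ge0$. If $\nabla u_{\Gamma'}(a,a')=0$, then every column has the same expectation under the distribution of $a\circ a'$ as under the uniform distribution on $\{a,a'\}$. The columns span $\mathbb R^K$, so the two distributions coincide and $a\sim a'$. Hence

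$$\nabla f_j(s,t)=\nabla f'_j(s,t)+\gamma\sum_i\nabla u_{\Gamma'}(s_i,t_i)$$

is nonnegative, and it is positive whenever some $s_i\not\sim t_i$. □

*Proof of Lemma 8* The gadgets follow the use of constants and two-element sets of minimizers in [8,15].

Suppose that a random map $\sigma\colon K\to K$ satisfies $\mathbb Ef_j(\sigma(t))\le f_j(t)$ for all $j,t$. It is a permutation with probability one, and $\mathbb EM(\sigma(a),\sigma(a))\le M(a,a)$ for every $a$. Considering the labels in increasing order of $M(a,a)$ shows that $\sigma$ is the identity with probability one.

By the minimax theorem there are therefore rational weights $\nu_{j,t}\ge0$ with

$$\sum_{j,t}\nu_{j,t}\bigl(f_j(\sigma(t))-f_j(t)\bigr)>0\qquad\text{for every map }\sigma\ne\mathrm{id}.$$

These weights define a fixed instance $J$ on variables $z_a$ $(a\in K)$ whose unique minimizer is $z_a=a$.

Call a function *expressible* if, up to an additive constant, it is obtained from an instance with nonnegative rational weights by minimizing over auxiliary variables. Minimizing $J$ over all variables except $z_a$ expresses a unary function with the unique minimizer $a$. Adding a large multiple of $J$ to $M(x,z_b)$ expresses the column $M(\cdot,b)$.

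These finitely many unary functions generate a full-dimensional cone in $\mathbb R^K$, all of whose rational points are expressible. Its interior contains two functions with different unique minimizers. After a small perturbation, the segment between them avoids all functions having three equal values. So it contains a function with exactly two minimizers, say $a$ and $b$. A nearby rational point of the hyperplane $u(a)=u(b)$ is an expressible function $u$ with the same two minimizers.

A sufficiently large multiple of $u$ restricts a variable to $\{a,b\}$. On this set we can favor either label by any rational amount. By (9), adding suitable unary functions to $M$ gives a nonzero multiple of $[x=a,\ y=b]$, up to a constant.

If the coefficient is negative, maximum directed cut reduces to $\mathrm{VCSP}(\Gamma)$, which is then NP-hard. If it is positive, we encode directed minimum cut by one gadget of constant size for each arc and each vertex, forcing the source to $a$ and the sink to $b$. □

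## References

1. Axiotis, K., Karczmarz, A., Mukherjee, A., Sankowski, P., Vladu, A.: Decomposable submodular function minimization via maximum flow. In: Proceedings of ICML (2021). arXiv:2103.03868
2. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: A deterministic almost-linear time algorithm for minimum-cost flow. In: Proceedings of FOCS (2023)
3. Cohen, D.A., Cooper, M.C., Jeavons, P.G.: Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms. Theor. Comput. Sci. **401**, 36–51 (2008)
4. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM **68**, Article 3 (2021)
5. Devanur, N.R., Dughmi, S., Schwartz, R., Sharma, A., Singh, M.: On the approximation of submodular functions. arXiv:1304.4948 (2013)
6. Fujishige, S., Tanigawa, S.: Polynomial combinatorial algorithms for skew-bisubmodular function minimization. Math. Program. Ser. A (2017). doi:10.1007/s10107-017-1171-2
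7. Hirai, H.: Discrete convexity and polynomial solvability in minimum 0-extension problems. Math. Program. Ser. A **155**, 1–55 (2016)
8. Huber, A., Krokhin, A., Powell, R.: Skew bisubmodularity and valued CSPs. SIAM J. Comput. **43**, 1064–1084 (2014)
9. Iwata, Y., Wahlström, M., Yoshida, Y.: Half-integrality, LP-branching, and FPT algorithms. SIAM J. Comput. **45**, 1377–1411 (2016)
10. Kolmogorov, V., Thapper, J., Živný, S.: The power of linear programming for general-valued CSPs. SIAM J. Comput. **44**, 1–36 (2015). arXiv:1311.4219
11. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
12. Plotkin, S.A., Shmoys, D.B., Tardos, É.: Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. **20**, 257–301 (1995)
13. Průša, D., Werner, T.: Universality of the local marginal polytope. IEEE Trans. Pattern Anal. Mach. Intell. **37**, 898–904 (2015)
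14. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
15. Thapper, J., Živný, S.: The complexity of finite-valued CSPs. J. ACM **63**, Article 37 (2016). arXiv:1210.2987
16. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
17. Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496 (2026)
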